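# On a Quadratic Formulation for Independence Number that Coordinate Ascent Solves from Almost Every Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every graph we construct, in polynomial time, a quadratic function on a unit hypercube whose maximum is the independence number. Exact cyclic coordinate ascent on this function, in a prescribed order, converges in value to the global maximum from almost every starting point. No polynomial bound on the number of iterations is claimed. We then show that projected gradient ascent, with steps at most the inverse norm of the Hessian, cannot be made to do the same unless NP = coNP. Under that assumption, for every polynomial-time quadratic formulation over a polytope and every $\delta>0$, there are $n$-vertex graphs with independence number at least $n^{1-\delta}$ on which the method never exceeds $n^{\delta}$ from an open set of starting points. Unless the polynomial hierarchy collapses, the same failure occurs for polynomial fractional formulations on the hypercube that are convex in each variable.

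**Key words:** Coordinate ascent, Global optimization, Maximum independent set, Projected gradient method, Quadratic programming

## 1. Introduction

The maximum independent set and maximum clique problems have been recast as continuous programs in many ways since the work of Motzkin and Straus (1965). Much of the later effort has gone into controlling local maxima. Bomze (1997) and Hungerford and Rinaldi (2019) regularize the Motzkin–Straus program so that its local maximizers are the maximal cliques. Abello et al. (2001) work with polynomials on the hypercube, and Butenko et al. (2022) remove further local maxima by raising the degree. Balasundaram and Butenko (2006) studied the fractional formulation

$$\alpha(G)=\max_{x\in[0,1]^n}\sum_{i\in V}\frac{x_i}{1+\sum_{j\in N(i)}x_j}. \tag{1}$$

They proved that subtracting $\sum_{ij\in E}x_ix_j$ leaves exactly the maximal independent sets as local maximizers. They then ran a one-coordinate local search and a derivative-based solver from random starting points, and found that the unmodified formulation did better more often.

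Thus the list of local maxima does not tell us how useful a formulation is. What matters is where a local method goes from a random point. We ask whether the best conceivable behavior can be achieved: *is there a formulation of polynomial size on which a standard local method reaches the optimum with probability one?* NP-hardness alone does not decide this, because the running time is not restricted.

The answer depends on the method. For cyclic coordinate ascent such a formulation exists, and it is a box-constrained quadratic program (Theorem 1). For projected gradient ascent with steps at most the inverse norm of the Hessian, no quadratic formulation works even approximately, unless NP = coNP (Theorem 2). Formulation (1) and its modification are convex in each variable. No polynomial fractional formulation of that kind works for gradient ascent either, unless the polynomial hierarchy collapses (Theorem 3).

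We know of no earlier polynomial-size formulation with the property in Theorem 1. From a *prescribed* start, discrete local search and continuous symmetric networks can carry out polynomial-space computations (Schäffer and Yannakakis, 1991; Šíma and Orponen, 2003). A random start, however, may look like a computation that has already finished with a wrong answer. In our formulation an unsuccessful search never finishes, but repeats at smaller and smaller scales. We borrow geometrically decreasing gate weights from Krentel (1990), and quadratic gates with complementary variables from Fearnley et al. (2024). The use of a degenerate stationary point for each target size follows Murty and Kabadi (1987) and Ahmadi and Zhang (2022).

On the negative side, a standard certificate argument (Megiddo and Papadimitriou, 1991) shows that poor Karush-Kuhn-Tucker (KKT) points exist unless NP = coNP. Such points might be avoided almost surely, as strict saddles are in unconstrained problems (Lee et al., 2016). The argument does not extend to local maximizers, since even finding one is NP-hard (Ahmadi and Zhang, 2022). Nouiehed et al. (2018) gave an example in which a constrained saddle attracts a set of positive measure. Fearnley et al. (2024) and Kontogiannis et al. (2026) classify the complexity of finding stationary points. Theorem 2 rests on a new intermediate condition, a lexicographic form of strict complementarity. It holds at every global maximizer, can be checked in NP, and guarantees that an open set is trapped.

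Section 2 fixes the terminology. The formulation is built in Section 3 and analyzed in Section 4. Sections 5 and 6 contain the negative results, and Section 7 concludes.

## 2. Definitions and Notations

Throughout, $G=(V,E)$ is a simple graph with $n$ vertices, $N(i)$ is the neighborhood of $i$, and $\alpha(G)$ is the largest size of an independent set. We write $a_+=\max\{a,0\}$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. A finite sequence is *lexicographically positive* if it has a nonzero entry and the first such entry is positive.

A *formulation* is a polynomial-time algorithm that maps $G$ to a rational polytope $P_G$, given by inequalities, and a function $F_G$ with rational coefficients such that $\max_{P_G}F_G=\alpha(G)$. Auxiliary variables are allowed. Open sets are understood relative to $P_G$.

Let $F$ be a quadratic function on a box that is strictly concave in each variable. A *sweep* of *cyclic coordinate ascent* visits the variables in their listed order and replaces each by the unique maximizer of $F$ in that variable. A *run* is the sequence of iterates produced by repeated sweeps. The sweep map is continuous, and it increases $F$ by at least a positive constant times the squared length of the move. Hence every limit point of a run is a fixed point. The fixed points are exactly the KKT points.

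*Projected gradient ascent* on a polytope $P$ is the iteration $x^{i+1}=\operatorname{proj}_P(x^i+\eta_i\nabla F(x^i))$, where $\eta_0,\eta_1,\dots$ are given positive step sizes.

We use three published results.

* **(A)** For every $\delta\in(0,1/2)$, it is NP-hard to distinguish graphs with $\alpha(G)\ge n^{1-\delta}$ from graphs with $\alpha(G)\le n^\delta$ (Håstad, 1999; Zuckerman, 2007).
* **(B)** A rational quadratic function on a rational polytope has a global maximizer of polynomial bit size (Vavasis, 1990).
* **(C)** The real roots of a rational univariate polynomial can be isolated in polynomial time. The sign of another such polynomial at any of these roots can also be found in polynomial time (Basu et al., 2006).

## 3. Quadratic Formulation

THEOREM 1. *There is a formulation in which $P_G=[0,1]^m$, with $m=O(n^3)$, and $F_G$ is quadratic and strictly concave in each variable, that has the following property. For every graph $G$ and every starting point outside a set of Lebesgue measure zero, the values along cyclic coordinate ascent converge to $\alpha(G)$. Every limit point of such a run is a global maximizer, from which a maximum independent set can be read.*

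The function is a sum of independent blocks, one for each $k\in\{1,\dots,n\}$. In a block, coordinate ascent makes a planar vector $w$ spiral slowly toward the origin. Each turn passes through $2^n$ narrow sectors, one for each subset of $V$. A circuit tests the current subset, and the objective becomes positive if it is an independent set of size $k$.

Fix $k$. In the rest of Sections 3 and 4, except when counting gates and variables, $O(\cdot)$ hides factors bounded by $2^{\mathrm{poly}(n)}$ that do not depend on a parameter $\epsilon$. We take $\epsilon=2^{-(n+1)^c}$, where the absolute constant $c$ is large enough for the finitely many estimates below.

Call an integer $0\le a<2^n$ *valid* if its binary digits encode an independent set of size $k$. Let $K=10\cdot2^n$ and $w=(p,r)\in\mathbb R^2$. If $p>0$ and

$$Kr/p=a+\tfrac12+t\qquad\text{with } a \text{ valid and } |t|\le\tfrac14,$$

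we call $t$ the *offset* of $w$. Otherwise we put $t=\infty$.

A *side* is a sector obtained by fixing a valid $a$ and the sign of $t$, and requiring $1/32\le|t|\le7/32$. Its part with $|t|\ge3/32$ is a *flank*. A flank is *rising* if $t<0$ and *falling* if $t>0$.

A *circuit* is a list of linear forms $\ell_1,\dots,\ell_J$, where $\ell_j$ involves $w$ and variables $y_i^+,y_i^-$ with $i<j$. Its *exact values* $y=\phi(w)$ are defined recursively by $y_j^\pm=(\pm\ell_j)_+$. Each gate thus supplies both the positive part and the absolute value of its input.

LEMMA 1. *One can construct in polynomial time a circuit with $J=O(n^2)$ gates whose exact values have the following properties, where $\psi(w)=4p-\phi_J^+(w)$.*

(a) *If $t$ is finite, then $\ell_J=(64|t|-4)p$.*

(b) *If $|t|\ge5/32$, then $\psi(w)\le-|w|/O(1)$.*

(c) *On each side, every $\ell_j$ with $j<J$ is linear in $w$ and satisfies $|\ell_j|\ge p/32$. On each flank this also holds for $j=J$.*

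*Proof.* Put $c_n=d_n=Kr$, and for $i=n-1,\dots,0$ put

$$b_i=(4c_{i+1}-2^{i+2}p)_+-(4c_{i+1}-2^{i+2}p-p)_+,\qquad c_i=c_{i+1}-2^ib_i,\qquad d_i=|d_{i+1}-2^ip|.$$

Let $d=|d_0-p/2|$.

Suppose that $p>0$ and $Kr/p=a+\frac12+\sigma$, with an integer $0\le a<2^n$ and $|\sigma|\le\frac12$. Each step for $d_i/p$ folds an interval about its integer midpoint, so $d=|\sigma|p$. If $|\sigma|\le\frac14$, induction shows that the numbers $b_i/p$ are the binary digits of $a$. If instead $p>0$ and $Kr/p\notin[0,2^n]$, then $d\ge p/2$.

Take a Boolean circuit of size $O(n^2)$ that outputs 1 exactly when $a$ is invalid. Simulate negation by $p-b$ and conjunction by $(2b+2b'-3p)_+$. Pass the output $b$ through the gate $\chi=(2b-p)_+$. Finally, let $\ell_J=64(d+\chi)-4p$.

This gives (a). Part (c) follows by inspecting the inputs of the gates; those of the Boolean gates are odd multiples of $p$.

For (b), note that $\psi\le8p-64(d+\chi)$. If $p>0$, the cases above give $d+\chi\ge5p/32$. Hence $\psi\le-2|p|$ for either sign of $p$. The inequality $d\ge K|r|-2^n|p|$ covers the case in which $|r|$ is large compared with $|p|$. □

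The variables of the block, in the order of the sweep, are

$$z=(h,\hat p,\hat q,p,q,\ y_1^+,y_1^-,\dots,y_J^+,y_J^-,\ s_1,s_2,g).$$

From now on $r$ stands for $p+2q$, and $e_j=y_j^+-y_j^--\ell_j$ is the *residual* of gate $j$. With $\gamma=\epsilon^{2J+3}$, define $F=\gamma U-\Pi$, where

$$\Pi=\tfrac12(h-p-q)^2+\tfrac\epsilon2\left[(p-\hat p)^2+(q-\hat q)^2\right]+\sum_{j=1}^J\epsilon^{j+1}\left(\tfrac12e_j^2+y_j^+y_j^-\right), \tag{2}$$

$$U=-\tfrac32p^2-\tfrac12\left(r-\tfrac p{10}+s_1\right)^2-\tfrac12(r-s_2)^2+g(4p-y_J^+)-\tfrac12g^2. \tag{3}$$

The bounds are

$$|h|\le11,\quad|\hat p|,|\hat q|\le2,\quad|p|\le4,\quad|q|\le6,\quad0\le y_j^\pm,s_1,s_2\le C,\quad0\le g\le1.$$

Here $C=O(1)$ is at least 20 and exceeds by at least 1 every exact gate value on this range. The function $F$ is a quadratic form, strictly concave in each variable, and $\Pi\ge0$ on the box.

Maximizing over $s_1,s_2$ turns the first three terms of $U$ into $-Q(w)$, where

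$$Q(w)=\tfrac32p^2+\tfrac12\left(r-\tfrac p{10}\right)_+^2+\tfrac12(-r)_+^2. \tag{4}$$

We have $Q(w)>0$ for $w\ne0$, and $Q(w)=\frac32p^2$ whenever $t$ is finite.

## 4. Coordinate Ascent

We first describe one sweep. Primes denote the next iterate, and $v=(y,s_1,s_2,g)$.

The sweep sets $h=p+q$, and sets $\hat p,\hat q$ to the projections of $p,q$ on $[-2,2]$. Its result therefore depends only on $(w,v)$. The unconstrained maximizers in $p$ and then in $q$ are

$$p-\epsilon(p-\hat p)+O(\epsilon^2),\qquad q-\epsilon(q-\hat q)+\epsilon(p-\hat p)+O(\epsilon^2).$$

They move inward when $|p|\ge3$ and $|q|\ge5$, respectively. So the bounds on $p$ and $q$ are never active after an update.

Let $f_p,f_q$ be the partial derivatives of $F+\frac12(h-p-q)^2$ just after the respective updates. Then

$$p'-p=f_p,\qquad q'-q=f_q-f_p. \tag{5}$$

In the coordinates $w=(p,r)$, a gradient $f$ thus produces the displacement $Bf$, where

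$$B=\begin{pmatrix}1&1\\-1&3\end{pmatrix}.$$

The asymmetry of $B$ is the source of the rotation.

The update of $y_j^\pm$ is the projection on $[0,C]$ of a linear form whose coefficients differ from those of $\pm\ell_j$ by $O(\epsilon)$. The last three updates are

$$s_1=(p/10-r)_+,\qquad s_2=r_+,\qquad g=\min\{1,(4p-y_J^+)_+\}.$$

Let $\Phi(w)$ be the value of $v$ obtained from these rules with $y=\phi(w)$. Induction along the sweep gives

$$v'=\Phi(w')+O(\epsilon)(|w|+|v|). \tag{6}$$

In particular, the bound $C$ is never active after an update. Therefore, just after its update,

$$y_j^\pm=(\pm\ell_j+\beta_j^\pm)_+. \tag{7}$$

For $j<J$, the term $\beta_j^\pm$ is a combination of the current residuals $e_l$, $l>j$, with coefficients $O(\epsilon)$. For the last gate, $\beta_J^+=-\epsilon^{J+2}g$ and $\beta_J^-=0$.

Let $\delta$ denote the difference between two runs. Since projections are nonexpansive, the same induction gives

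$$|\delta w'-\delta w|=O(\epsilon)(|\delta w|+|\delta v|),\qquad|\delta v'|=O(|\delta w|+\epsilon|\delta v|). \tag{8}$$

Call an iterate *aligned* if $w\ne0$ and $|v|\le\epsilon^{-1/2}|w|$.

LEMMA 2.

(a) *If two runs start with the same $v$, then $|\delta w'|\ge|\delta w|/2$ and $|\delta z'|=O(|\delta w'|)$ at every sweep.*

(b) *A run that becomes aligned stays aligned. From two sweeps later on,*

$$|z|=O(|w|),\qquad w'-w=O(\epsilon|w|),\qquad v=\Phi(w)+O(\epsilon|w|). \tag{9}$$

(c) *A run that is never aligned converges to $0$. For each initial $v$, at most one initial $w$ gives such a run.*

*Proof.* Suppose that $|\delta v|\le\epsilon^{-1/2}|\delta w|$. Then (8) gives $\delta w'=\delta w+O(\epsilon^{1/2}|\delta w|)$ and $|\delta v'|=O(|\delta w'|)$, so the supposition persists. This proves (a). Comparing with the constant run at $0$, and using (6) and (8) again, proves (b).

In a run that is never aligned, $|w|\le\epsilon^{1/2}|v|$ at all times. By (8), $|v'|\le|v|/4$. Hence $w$ decays at least like $4^{-i}$ in the number $i$ of sweeps. By (a), two such runs cannot have the same initial $v$ and different initial $w$. □

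Consider an iterate as in Lemma 2(b) that lies on a side. By (7) and Lemma 1(c), its gates $j<J$ have the exact sign pattern. That is, the variable whose exact value is zero is zero, and the other is positive. On a flank the same holds for gate $J$.

On a side, the values $h=p+q$, $\hat p=p$, $\hat q=q$, $s_1=p/10-r$, $s_2=r$ and $\phi_j^\pm$ for $j<J$ are linear in $w$. Let $\tau(\omega)$ be the resulting change of $z$ when $w$ changes by $\omega$, with $y_J^\pm$ and $g$ held fixed. At an iterate with the exact sign pattern, moving along $\tau(\omega)$ changes no term of $\Pi$ except that of gate $J$. It also leaves unchanged the two squares in (3) that contain $s_1$ and $s_2$.

LEMMA 3. *Every fixed point $z\ne0$ has finite offset and satisfies $F(z)=13\gamma/6$.*

*Proof.* By Lemma 2(c), the point $z$ is aligned, so (9) holds. Shrinking all variables except $g$ toward $0$ is a feasible direction. The KKT conditions therefore give

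$$0<2Q(w)\le g(4p-y_J^+).$$

Hence $g>0$, $y_J^+<4p$ and $2Q(w)\le4p$. The last inequality gives $0<p\le4/3$ and $|r|<1.3$, so $|p|,|q|<2$. From $y_J^+<4p$, (9) and Lemma 1(b), we get $|t|<5/32$.

We claim that $e_J=0$. If $|t|\le1/32$, then $\ell_J<0$, and (7) gives $y_J^+=0$ and $y_J^-=-\ell_J$. Otherwise $w$ lies on a side. All variables moved by $\tau((0,1))$ are then strictly inside their bounds, so the derivative of $F$ in this direction vanishes. That derivative is $\pm64K\epsilon^{J+1}e_J$, which proves the claim.

Now $\partial F/\partial y_J^+=-\epsilon^{J+1}y_J^--\gamma g<0$, so $y_J^+=0$. Backward induction in (7) gives $y_j^\pm=(\pm\ell_j)_+$ and $e_j=0$ for all $j$. Thus $\Pi=0$, and stationarity in $p$ reads $4g=3p$. Together with $g=\min\{1,4p\}$, this forces $g=1$ and $p=4/3$. Hence $F=13\gamma/6$. □

It remains to show that the origin attracts only a null set when a valid number exists.

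LEMMA 4. *Consider a run that becomes aligned and converges to $0$. All sufficiently late iterates have the following properties.*

(a) *The offset satisfies $|t|>3/32$.*

(b) *If $|t|\ge3/16$, the next sweep increases the polar angle of $w$ by at least $\gamma/4$.*

*Proof.* Let $D=|y-\phi(w)|$. Late sweeps set $\hat p=p$ and $\hat q=q$. While $p$ and $q$ are being updated, the residuals are $O(D+|w'-w|)$. So (5) gives

$$w'-w=\gamma B\left[(4g,0)^T-\nabla Q(w)\right]+O(\epsilon)(D+|w'-w|). \tag{10}$$

In particular, $w'-w=O(\epsilon D+\gamma|w|)$.

If $g$ were zero, the gate updates would fix the vector $\phi(w')$. Comparison with this vector gives $D'=O(\epsilon)|y-\phi(w')|+O(\epsilon^{J+2}g)$. Consequently

$$\frac{D'}{|w'|}\le\epsilon^{1/2}\left(\frac D{|w|}+\gamma\right)+O\!\left(\frac{\epsilon^{J+2}g}{|w|}\right). \tag{11}$$

(a) We have $g=O(|w|)$. By (10) and (11), the quantities $D$ and $w'-w$ are eventually $O(\epsilon^{J+2}|w|)$. So are the residuals throughout the sweep, and hence the terms $\beta_j^\pm$. By (7), $y_j^+y_j^-\le(\beta_j^++\beta_j^-)^2$. It follows that

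$$\Pi=O(\epsilon^{2J+4}|w|^2)=O(\epsilon\gamma|w|^2).$$

If $|t|\le3/32$, then $g\ge(2-O(\epsilon))p$ and $U=-\frac32p^2+\frac12g^2$. This makes $F$ positive, which is impossible because $F$ increases to $F(0)=0$.

(b) By (9), this iterate and the preceding $4J+6$ iterates have $|t|\ge5/32$. By Lemma 1(b), they all have $g=0$. Then (11) gives $D=O(\gamma|w|)$, and (10) gives

$$p(r'-r)-r(p'-p)=\gamma\left[(p+r)Q_p+(r-3p)Q_r+O(\epsilon|w|^2)\right].$$

From (4), $|Q_p-3p|\le0.11|w|$ and $|Q_r-r|\le0.1|w|$. Hence

$$(p+r)Q_p+(r-3p)Q_r\ge3p^2+r^2-(0.11\sqrt2+0.1\sqrt{10})|w|^2\ge|w|^2/2.$$

The assertion follows. □

On a flank we have $\psi(w)=\nu^Tw$, where

$$\nu=\left(8\mp64(a+\tfrac12),\ \pm64K\right)^T.$$

The upper signs refer to a rising flank. In both cases $|\nu_1|<|\nu_2|$. The next lemma gives an exact equation of motion there.

LEMMA 5. *For each flank there is a linear map $W(z)=w+O(\epsilon|z|)$ with the following property. If two consecutive late iterates of a run as in Lemma 4 lie on the flank, then*

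$$W(z')-W(z)=\gamma B\left[g\nu-(3p,0)^T\right]. \tag{12}$$

*Proof.* Extend $\tau=\tau(\omega)$ by letting $y_J^+$ follow its exact value as well. Then $\Pi$ is constant along $\tau$, and

$$\tau^T\nabla F(z)=\gamma\,\omega^T\left[g\nu-(3p,0)^T\right].$$

Let $L$ be the lower triangular part, including the diagonal, of the Hessian of $-F$. Each variable moved by $\tau$ is strictly inside its bounds after its update, so its partial derivative vanishes at that moment. For these variables, $\partial_iF(z)=(L(z'-z))_i$. Hence $\tau^T\nabla F(z)=\tau^TL(z'-z)$.

All terms of $F$ except $-\frac12(h-p-q)^2$ contribute $O(\epsilon)$ to $L$. Since $\tau_h=\tau_p+\tau_q$, this one term contributes

$$\tau_hh+\tau_p(p-h)+\tau_q(p+q-h)=(\tau_p+\tau_q)p+\tau_qq=\omega^TB^{-1}w$$

to $\tau^TLz$. It suffices to define $W$ by $\omega^TB^{-1}W(z)=\tau(\omega)^TLz$. □

LEMMA 6. *If a valid number exists, the starting points whose runs converge to $0$ form a set of measure zero.*

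*Proof.* This set is Borel. By Fubini's theorem, it suffices to fix the initial $v$ and show that the corresponding initial $w$ form a null set. By Lemma 2(c), we may consider only runs that become aligned.

*Step 1: the run ends on a falling flank.* By Lemma 4(a), late iterates avoid the sectors $|t|\le3/32$. By (9), they cannot jump across one. So the angle of $w$ stays in an arc between two consecutive such sectors, which may coincide.

This arc has an initial part with $3/32<t<3/16$, a middle part with $|t|\ge3/16$, and a final part with $-3/16<t<-3/32$. Suppose that a late iterate lies outside the initial part. By Lemma 4(b), the run reaches the final part and can never fall back beyond $t=-7/32$. It then stays on a rising flank.

On that flank $W_1+W_2=p+r+O(\epsilon p)$ is positive. By (12), it changes by $4\gamma\nu_2g\ge0$ in each sweep. This contradicts convergence to $0$. Hence all late iterates lie on one falling flank.

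*Step 2: eventually $g>0$.* On this flank put

$$\sigma=\nu_1^2+3\nu_2^2,\qquad\mu=3(\nu_1-\nu_2),\qquad\kappa=-(\nu_1+\nu_2).$$

All three numbers are positive. By (12), one sweep changes $\nu^TW$ by $\gamma(\sigma g-\mu p)$ and changes $W_1$ by $-\gamma(\kappa g+3p)$.

Let $\theta_+>0>\theta_-$ be the roots of $\kappa\theta^2+(\sigma+3)\theta-\mu=0$, and put

$$\lambda_\pm=\sigma+\kappa\theta_\pm=\mu/\theta_\pm-3.$$

Then $\lambda_+>0>\lambda_-$. These four numbers and their reciprocals are $O(1)$. The linear functions $Y_\pm=\nu^TW-\theta_\pm W_1$ satisfy

$$Y_\pm'-Y_\pm=\gamma\lambda_\pm(g-\theta_\pm p). \tag{13}$$

By (9), $g=(\nu^TW+O(\epsilon p))_+$. If $g=0$ at a late iterate, then $Y_+\le-\theta_+W_1/2<0$. This inequality implies $g<\theta_+p$, so $Y_+$ decreases. Since $W_1$ also decreases, the inequality persists, and $Y_+$ cannot tend to $0$. Therefore $g=4p-y_J^+>0$ at all late iterates.

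*Step 3: these runs form a null set.* Fix a falling flank and a time $T$. Consider the runs that converge to $0$ and satisfy all the preceding conclusions on this flank from time $T$ on. There are countably many such classes.

Two runs in one class have the same sign pattern. By Lemma 2(a) and induction over the gates, $\delta g=\nu^T\delta w+O(\epsilon|\delta w|)$. Also $|\delta w|=O(|\delta Y_+|+|\delta Y_-|)$. So (13) gives

$$\delta Y_\pm'=(1+\gamma\lambda_\pm)\,\delta Y_\pm+O(\epsilon\gamma)\left(|\delta Y_+|+|\delta Y_-|\right).$$

If $|\delta Y_+|>|\delta Y_-|$ at time $T$, this inequality persists and $|\delta Y_+|$ grows. That is impossible, since both runs tend to $0$. Thus $|\delta Y_+|\le|\delta Y_-|$ at time $T$.

Put $\xi_\pm=\nu-(\theta_\pm,0)^T$. These two vectors are linearly independent, and $\delta Y_\pm=\xi_\pm^T\delta w+O(\epsilon|\delta w|)$. Hence $|\xi_+^T\delta w|\le2|\xi_-^T\delta w|$ for any two runs in the class. Their values of $w$ at time $T$ therefore lie on the graph of a Lipschitz function, which is a null set.

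By Lemma 2(a), the initial $w$ is a Lipschitz function of its value at time $T$. So the initial values also form a null set. □

*Proof of Theorem 1.* If $k>\alpha(G)$, no number is valid. By Lemma 3, the origin is the only fixed point of block $k$. It is therefore the global maximizer and the limit of every run.

If $k\le\alpha(G)$, take $p=4/3$ and offset $t=0$, with $h=p+q$, $\hat p=p$, $\hat q=q$ and $v=\Phi(w)$. This point has value $13\gamma/6$, which is the maximum by Lemma 3. A run whose values do not converge to this maximum has the origin as its only limit point. By Lemma 6, this happens only on a null set.

Multiply each block by its factor $6/(13\gamma)$, and add the $n$ blocks on disjoint sets of variables. The maximum of the sum is $\alpha(G)$, and coordinate ascent acts on the blocks independently. Mapping each variable affinely onto $[0,1]$ commutes with coordinate ascent. There are $O(n^3)$ variables, and all coefficients have polynomially many bits.

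At a global maximizer, in the original coordinates, the last nonzero block has index $\alpha(G)$. The binary digits of $\lfloor Kr/p\rfloor$ in that block give a maximum independent set. □

## 5. Gradient Ascent

THEOREM 2. *Assume that* NP $\ne$ coNP. *For every quadratic formulation and every $\delta>0$, there are infinitely many graphs $G$ with $\alpha(G)\ge n^{1-\delta}$ that have the following property. Let $H$ be the Hessian of $F_G$. For any step sizes with $\eta_i\|H\|\le1$, there is a nonempty open set of starting points from which projected gradient ascent never exceeds the value $n^\delta$.*

Let $F$ be a quadratic function with Hessian $H$ on the polytope $P=\{x:Ax\le b\}$. We call $x^*\in P$ *lexicographically strict* if there exist a set $R$ of rows active at $x^*$, an orthonormal basis $u_1,\dots,u_d$ of $\ker A_R$, numbers $0\ge\lambda_1\ge\dots\ge\lambda_d$ and vectors $\mu_0,\dots,\mu_d\in\mathbb R^R$ such that

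$$\nabla F(x^*)=A_R^T\mu_0,\qquad Hu_k=\lambda_ku_k+A_R^T\mu_k\quad(1\le k\le d), \tag{14}$$

and all of the following sequences are lexicographically positive:

$$(\mu_{0i},\mu_{1i},\dots,\mu_{di})\quad(i\in R),\qquad(b_i-A_ix^*,-A_iu_1,\dots,-A_iu_d)\quad(i\notin R). \tag{15}$$

For $d=0$ this is strict complementarity at a vertex, the condition used in Lemma 1 of Balasundaram and Butenko (2006).

REMARK. The condition does not imply local optimality. For $F=\frac12(x_2^2-x_1^2)-x_1x_2$ on $[0,1]^2$, the origin is a saddle. It is lexicographically strict, with $R$ consisting of the row $-x_2\le0$, $u_1=(1,0)^T$ and $\lambda_1=-1$.

LEMMA 7. *Every global maximizer $x^*$ is lexicographically strict.*

*Proof.* Take KKT multipliers $\mu_0$ at $x^*$. Let $R$ be their support, let $D$ be the set of the other active rows, and put $\lambda_0=0$. Multipliers are extended by zeros whenever $R$ grows.

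We construct $u_1,u_2,\dots$ in turn. After $k$ steps, the following will hold.

1. Equations (14) hold up to index $k$, and $A_{R\cup D}u_l=0$ for $l\le k$.
2. For every row outside $D$, the sequence (15) up to index $k$ is lexicographically positive.
3. We have $u^THu\le\lambda_k|u|^2$ on the cone $\mathcal K=\{u:A_Ru=0,\ A_Du\le0,\ u\perp u_1,\dots,u_k\}$.

For $k=0$, property 3 is the second order necessary condition.

Suppose that $\mathcal K\ne\{0\}$. Let $u$ maximize $u^THu$ over the unit vectors of $\mathcal K$, with value $\lambda\le\lambda_k$. Then $u$ maximizes the form of $H-\lambda I$ over the polyhedron $\mathcal K$. Hence

$$Hu-\lambda u=A^T\mu+\sum_{l\le k}\beta_lu_l,$$

where $\mu$ is supported on $R\cup D$, $\mu_D\ge0$, and $\mu_iA_iu=0$ for all $i$. By property 1, $u_l^THu=0$. Multiplying by $u_l^T$ therefore gives $\beta_l=0$.

Set $(u_{k+1},\lambda_{k+1},\mu_{k+1})=(u,\lambda,\mu)$. Delete from $D$ the rows with $A_iu<0$, and move from $D$ to $R$ the rows with $\mu_i>0$. Properties 1 and 2 persist.

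If $u'$ belongs to the new cone, then $u+su'$ belongs to the old one for small $s>0$. Also $(Hu-\lambda u)^Tu'=0$. Hence $u'^T(H-\lambda I)u'\le0$, which is property 3.

The vectors $u_l$ are orthonormal, so we reach $\mathcal K=\{0\}$ after some number $d$ of steps. By Farkas' lemma, $-\sum_{i\in D}A_i^T$ is then a combination of the $u_l$ and the rows in $R\cup D$, with nonnegative coefficients on $D$. The coefficients of the $u_l$ vanish by property 1.

Thus $A^T\pi=0$ for some $\pi$ supported on $R\cup D$ with $\pi_D>0$. Add a small positive multiple of $\pi$ to $\mu_d$, and move all of $D$ into $R$. Now every sequence (15) is lexicographically positive. The $u_l$ span $\ker A_R$ because $\mathcal K=\{0\}$. □

LEMMA 8. *Let $x^*$ be lexicographically strict, and let $\eta_i\|H\|\le1$ for all $i$. Then there is a nonempty open set of starting points from which projected gradient ascent never exceeds $F(x^*)$.*

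*Proof.* Put $c_0=1$ and define

$$T=\left\{x^*+\sum_{k=1}^dc_ku_k:\ 0\le c_k\le\theta c_{k-1}\text{ for all }k\right\}.$$

Choose $\theta>0$ small. By (15), we have $T\subseteq P$ and $\mu(c)=\sum_{k\ge0}c_k\mu_k\ge0$. Moreover, $\mu(c)>0$ if all $c_k$ are positive.

By (14), a point $x\in T$ satisfies $F(x)=F(x^*)+\frac12\sum_k\lambda_kc_k^2\le F(x^*)$, and

$$x+\eta\nabla F(x)=\Big[x^*+\sum_k(1+\eta\lambda_k)c_ku_k\Big]+\eta A_R^T\mu(c).$$

The factors $1+\eta\lambda_k$ lie in $[0,1]$ and do not increase with $k$. So the point in brackets lies in $T$. The remaining term is normal to $P$ at that point. Hence every step maps $T$ into itself.

Now take $x\in T$ with $0<c_k<\theta c_{k-1}$ for all $k$, and let $\eta=\eta_0$. A small change $\Delta$ of $x$ changes $x+\eta\nabla F(x)$ by

$$(I+\eta H)\Delta=\sum_k\beta_ku_k+A_R^T\pi,$$

where $\beta$ and $\pi$ can be taken small. The multipliers therefore stay positive.

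If $1+\eta\lambda_k=0$, then $(I+\eta H)u_k=0$, because $I+\eta H$ is positive semidefinite. In that case $\beta_k=0$. For all other $k$, the inequalities defining $T$ are strict and remain so. Thus a neighborhood of $x$ enters $T$ in one step. That step does not decrease $F$, so the starting value is also at most $F(x^*)$. □

LEMMA 9. *For rational $F$, $A$, $b$ and $x^*$, deciding whether $x^*$ is lexicographically strict is in* NP.

*Proof.* Give a row the *level* $\infty$ if the first entry of its sequence (15) is positive. Otherwise its level is the number $\lambda_k$ at which its first nonzero entry occurs. The $\lambda_k$ are the eigenvalues of the compression of $H$ to $\ker A_R$.

The verifier guesses $R$ and the levels. It checks that the compression is negative semidefinite. It checks the conditions on $x^*$, $\mu_0$ and the first entries by rational linear programming.

For a pair $(u,\mu)$, let the *entry* of row $i$ be $\mu_i$ if $i\in R$ and $-A_iu$ otherwise. For each eigenvalue $\lambda$, let $V_\lambda$ be the space of pairs such that

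$$A_Ru=0,\qquad Hu=\lambda u+A_R^T\mu,$$

and all rows of level below $\lambda$ have entry zero. The verifier checks two conditions.

1. The $u$-parts of $V_\lambda$ fill the eigenspace of $\lambda$.
2. Some pair in $V_\lambda$ has entry at least 1 in every row of level $\lambda$.

These conditions are necessary. For the second, take a large multiple of $\sum_{k:\lambda_k=\lambda}\theta^k(u_k,\mu_k)$ with small $\theta>0$.

They are also sufficient. Perturb the pair in condition 2 within $V_\lambda$, if needed, so that $u\ne0$ and its entries of level $\lambda$ stay positive. Normalize it and place it first. Then complete it to an orthonormal basis of the eigenspace, with multipliers supplied by condition 1.

Each check involves only one algebraic number. Condition 1 is a comparison of ranks over $\mathbb Q(\lambda)$. For condition 2, the verifier guesses a basic solution of the linear system and tests it by Cramer's rule. Both tasks need the signs of polynomially many determinants. These are polynomials in $\lambda$ that can be computed in polynomial time, so (C) applies. □

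*Proof of Theorem 2.* We may assume that $\delta$ is rational and less than $1/2$. Call $G$ *trapped* if its program has a lexicographically strict rational point of value at most $n^\delta$, whose bit size is within the bound in (B). By Lemma 9, the set of trapped graphs is in NP. By (B) and Lemma 7, it contains every graph with $\alpha(G)\le n^\delta$.

If only finitely many graphs with $\alpha(G)\ge n^{1-\delta}$ were trapped, then (A) would give coNP $\subseteq$ NP. So infinitely many are trapped, and Lemma 8 applies to each of them. □

## 6. Fractional Formulations

Call a formulation *polynomial fractional* if $P_G$ is a unit hypercube and $F_G$ is a sum of ratios of explicitly listed polynomials of polynomially bounded degree. The denominators are required to be positive on $P_G$.

THEOREM 3. *Assume that the polynomial hierarchy does not collapse. For every polynomial fractional formulation that is convex in each variable, and every $\delta>0$, there are infinitely many graphs with $\alpha(G)\ge n^{1-\delta}$ for which $F_G$ has a local maximum of value at most $n^\delta$. For any step sizes, projected gradient ascent stops at this value from a nonempty open set of starting points.*

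*Proof.* By convexity in each variable, the maximum is attained at a vertex. Let $\Gamma$ be an inclusion-maximal face of the hypercube on which $F_G\equiv\alpha(G)$.

For each coordinate fixed on $\Gamma$, the inward partial derivative is nonpositive on $\Gamma$. It does not vanish identically there. Otherwise convexity would give $F_G\equiv\alpha(G)$ on the larger face obtained by freeing that coordinate.

The product of the numerators of these derivatives is therefore a nonzero polynomial on $\Gamma$ of polynomially bounded degree. It is nonzero at some point $x^*$ of a grid with polynomially many values per coordinate in the relative interior of $\Gamma$. So the pair $(\Gamma,x^*)$ has polynomial size and two properties: $F_G$ is constant on $\Gamma$, and all inward derivatives in the fixed coordinates are negative at $x^*$.

Conversely, any pair with these two properties makes $x^*$ a local maximizer. One gradient step sends all points sufficiently close to $x^*$ to nearby points of $\Gamma$, and these are stationary.

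The second property can be checked directly, and the first by a randomized identity test (Schwartz, 1980). Every graph with $\alpha(G)\le n^\delta$ has such a pair of value at most $n^\delta$. If only finitely many graphs with $\alpha(G)\ge n^{1-\delta}$ had one, then (A) would give coNP $\subseteq$ MA $\subseteq$ AM. The polynomial hierarchy would then collapse (Boppana et al., 1987). □

## 7. Conclusion

A suitable quadratic formulation lets cyclic coordinate ascent find a maximum independent set with probability one. Under standard complexity assumptions, projected gradient ascent admits no such formulation in the two classes considered here. The difference comes from symmetry. On a face, a short gradient step on a quadratic function acts by a symmetric positive semidefinite matrix, which lets a list of eigenvectors certify a trap. A coordinate sweep can rotate, and so can continue to search while it converges.

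Theorem 1 is not a practical algorithm. It uses a prescribed order of the variables, exact arithmetic and coefficients of very different magnitudes, and the run may examine all subsets of $V$. Theorems 2 and 3 give a positive probability of failure but do not show that it is large. Whether gradient ascent can succeed almost surely on a general polynomial or fractional formulation remains open.
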